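# Sharp Gain Bounds for Surplus-Based Gossip Averaging on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the gain must be in the surplus-based gossip algorithm of Cai and Ishii, on connected undirected graphs with uniformly activated arcs and a fixed updating weight. In this setting the expected state converges for every gain up to one, but the sample paths need not. For every sufficiently large $d$ and every $n>d$, we construct a graph with $n$ nodes and degree at most $d$ on which, for a positive-measure set of gains below $K/(dn^2)$, the algorithm diverges with probability one from almost every initial state. Conversely, every gain below $c/(dn^2)$ yields mean-square and almost sure average consensus on every such graph. The constants depend only on the updating weight. Without a degree constraint, the worst-case admissible gain therefore has order $n^{-3}$.

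## I. Introduction

Cai and Ishii [1] showed that agents can average their initial values by one-way communication if each agent keeps a second variable, the *surplus*, and feeds it back into its state with a small gain $\epsilon$. Their gossip algorithm converges, in mean square and almost surely, on any strongly connected digraph once $\epsilon$ is small enough. This paper shows how small the gain has to be on undirected graphs.

Pairwise gossip [2] needs no gain, but it requires a two-way exchange at each step. Auxiliary variables for one-way gossip also appear in [3]. For the gossip algorithm of [1] no explicit admissible gain is given there; Remark 4 of that paper outlines a perturbation bound containing an $n$th power. Much more is known about deterministic and averaged dynamics. On undirected graphs with suitable weights, the synchronous algorithm tolerates gains approaching $2$ [1, Proposition 4]. Kawamura, Cai and Ye [4] obtained a tight bound for a continuous-time deterministic version on balanced digraphs. Wu and Rabbat [5] found the range of gains for which a broadcast version converges in expectation. These results suggest that symmetry of the graph might also remove the restriction on the gossip gain.

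We show that it does not. With uniform activation and a fixed updating weight, the worst-case admissible gain over undirected graphs with $n$ nodes and degree at most $d$ has order $1/(dn^2)$, for all large $d<n$. The order is the same for mean-square and almost sure convergence, although the expectation converges for all $\epsilon\le1$. To our knowledge, these are the first polynomial bounds for this algorithm, in either direction.

The obstruction comes from the rule that a sender hands over its *entire* surplus. Surpluses therefore coalesce into a lump. Our graph joins a large sparse cluster to a smaller dense one by a long path. Each visit of the lump to the dense cluster converts a random multiple of it into state, and this multiple can be far greater than two. Averaged over the visiting times, the effect is a steady decay. Along a sample path, it is a growing overshoot.

Two tools are used. The first is an energy estimate for second moments, in which the conservation law eliminates the surplus variances. Its weighting of diagonal entries comes from the functional used by Frasca and Hendrickx [6] for gossip without surplus. The second is subharmonicity of the Lyapunov exponent in a complex parameter, an idea due to Herman [7] and Craig and Simon [8]; see [9] for the transfer of such bounds to the real axis. We use it to turn an upper bound on the exponent into a lower bound. The shape of our graph is related to the lollipop graph that maximizes hitting times [10].

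Section II formulates the problem. Section III proves convergence for small gains, Section IV proves divergence, and Section V concludes.

*Notation.* The vectors $e_i$ form the standard basis, and $\mathbf 1$ is their sum. For matrices, $\langle F,\phi\rangle=\sum F_{ij}\bar\phi_{ij}$, and $\operatorname{dg}F$ is the vector of diagonal entries. Norms are Euclidean or Frobenius, except that $\|\cdot\|_{\rm op}$ and norms of transition matrices are operator norms. The letters $c,K$ denote positive constants that may change from line to line.

## II. Problem Formulation

Let $\mathcal G$ be a connected simple undirected graph on $n\ge2$ nodes, with degrees $d_i\le d$, degree matrix $D$ and Laplacian $L$. Each edge gives two arcs, so there are $m=\sum d_i$ arcs. Let $R$ be the largest effective resistance between two nodes, and put $T=nR$. Then $1/d\le R<n$, and
$$|f_i-f_j|^2\le R\,f^*Lf\qquad(f\in\mathbb C^n).\tag{1}$$

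Fix a weight $w\in(0,1)$ and write $\theta=\epsilon w$. Node $i$ has a state $x_i$ and a surplus $s_i$, with $s(0)=0$. At each step one arc $(j,i)$ is drawn uniformly and independently. With $y=x+s$, the algorithm of [1] is
$$x\mapsto x+g_{ji}e_i,\qquad y\mapsto y+s_j(e_i-e_j),\qquad g_{ji}=w(x_j-x_i)+\theta s_i.\tag{2}$$
We subtract the initial average from $x$. Then $z=(x,s)$ is the consensus error, and it stays in
$$\mathcal Z=\{(x,s):\mathbf 1^T(x+s)=0\}.$$

Mean-square (respectively, almost sure) average consensus means that $z(k)\to0$ in that sense for every initial state. Second moments obey a linear recursion, so mean-square convergence is geometric and implies almost sure convergence.

**Definition 1.** Let $\epsilon_{\rm ms}(n,d)$ be the supremum of all $\bar\epsilon$ such that every $\epsilon\in(0,\bar\epsilon)$ gives mean-square average consensus on every such graph $\mathcal G$. Define $\epsilon_{\rm as}(n,d)$ likewise for almost sure consensus.

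**Problem.** Find the orders of $\epsilon_{\rm ms}(n,d)$ and $\epsilon_{\rm as}(n,d)$.

First moments give no information on this problem.

**Proposition 1.** If $0<\epsilon\le1$, then $E[z(k)]\to0$.

*Proof.* Let $\lambda$ be an eigenvalue of the expected update on $\mathcal Z$, and put $\mu=m(\lambda-1)$. An eigenvector satisfies
$$\mu y=-Ls,\qquad \mu s=wLy-((1+w)L+\theta D)s.$$
Here $s=0$ forces $y=0$, so take $\|s\|=1$. If $Ls=0$, summing the second equation gives $\lambda=1-\theta/n$. Otherwise $(\lambda-1)^2+\beta(\lambda-1)+\kappa=0$, where
$$\beta=s^*((1+w)L+\theta D)s/m,\qquad \kappa=w\|Ls\|^2/m^2>0.$$
Since $L\preceq mI$ and $D\preceq mI/2$, we have $\kappa<\beta$ and $4-2\beta+\kappa\ge2-w-\theta>0$. The Jury test gives $|\lambda|<1$. ∎

## III. Averaging with Small Gain

### A. Convergence Result

**Theorem 1.** There is $c_w>0$, depending only on $w$, with the following property. If $0<\epsilon\le c_w/(dnR)$, then (2) achieves mean-square and almost sure average consensus. Moreover, the second-moment recursion on $\mathcal Z$ has spectral radius at most $1-c_w\epsilon/n$.

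In particular, $\epsilon\le c_w/(dn^2)$ always suffices. We first derive an energy estimate, in enough generality to serve Section IV as well.

### B. Second-Moment Estimates

Let each arc be activated by an independent Poisson clock of rate one. Let $z,z'\in\mathcal Z$ be two solutions driven by the same clocks, with complex gains $\theta,\theta'$ and initial values independent of the clocks. Assume $\vartheta:=\max(|\theta|,|\theta'|)\le1$. Put
$$X=E[xx'^T],\quad C=E[sx'^T],\quad C'=E[xs'^T],\quad \Sigma=E[ss'^T]=O+\operatorname{diag}\sigma,$$
where $O$ has zero diagonal. Put also $B=X+C$ and $B'=X+C'$. Conservation gives
$$\mathbf 1^TB=0,\qquad B'\mathbf 1=0,\qquad \sigma=-(C+O)\mathbf 1.\tag{3}$$
Thus the tuple $U=(X,B,B',O)$ determines all cross moments. Define
$$\mathcal D_1(F)=\langle LF,F\rangle,\quad \mathcal D_2(F)=\langle FL,F\rangle,\quad \mathcal D=\mathcal D_1+\mathcal D_2,\quad \|F\|_+^2=\|F\|^2+T\mathcal D(F),$$
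$$N(F)^2=\sum_{i,j}(d_i+d_j)|F_{ij}|^2,\qquad N_\circ(F)^2=n\sum_i d_i|F_{ii}|^2.$$
For tuples, these quadratic quantities are summed over the components.

Suppose that a set $\mathcal S$ of positions meets each row at most once, or each column at most once. Comparing each entry with the mean of its row or column by (1) gives
$$n\sum_{(i,j)\in\mathcal S}|F_{ij}|^2\le2\|F\|_+^2.\tag{4}$$
Consequently $N(F)^2\le2d\|F\|^2$ and $N_\circ(F)^2\le2d\|F\|_+^2$.

Introduce the inner products
$$\langle F,\phi\rangle_w=\langle F,\phi\rangle+\frac w{1-w}\sum_iF_{ii}\bar\phi_{ii},$$
$$(U,V)=\langle X,V_1\rangle_w+\eta_0\langle B,V_2\rangle+\eta_0\langle B',V_3\rangle+\eta_0^2\langle O,V_4\rangle,$$
where $V_4$ has zero diagonal.

**Lemma 1.** For a suitable $\eta_0=\eta_0(w)>0$, we have $(\dot U,V)=-\mathfrak a(U,V)+\mathfrak b(U,V)$, with sesquilinear forms satisfying
$$\operatorname{Re}\mathfrak a(U,U)\ge c\,\mathcal D(U),\qquad |\mathfrak a(U,V)|\le K\mathcal D(U)^{1/2}\mathcal D(V)^{1/2},$$
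$$|\mathfrak b(U,V)|\le K\vartheta\,N(U)\,\big(N(V)+N_\circ(V)\big).$$
The constants depend only on $w$.

*Proof.* The drifts of $x$ and $y$ are $-wLx+\theta Ds$ and $-Ls$. Also
$$\sum_{j\sim i}E[g_{ji}g'_{ji}]=w^2(LX+XL)_{ii}-w^2(L\operatorname{dg}X)_i+\gamma_i,$$
where
$$\gamma_i=w\sum_{j\sim i}\big[\theta(C_{ij}-C_{ii})+\theta'(C'_{ji}-C'_{ii})\big]+\theta\theta'd_i\sigma_i.$$
Therefore
$$\langle\dot X,\phi\rangle_w=-w\langle LX+XL,\phi\rangle-\frac{w^2}{1-w}(\operatorname{dg}\phi)^*L\operatorname{dg}X+\langle\theta DC+\theta'C'D+\operatorname{diag}\gamma,\phi\rangle_w.\tag{5}$$
Since $B=E[yx'^T]$,
$$\dot B=-LC-wBL+\theta'(C'+\Sigma)D+\sum_{(j,i)}\big[w(C_{jj}-C_{ji})+\theta'O_{ji}\big](e_i-e_j)e_i^T.\tag{6}$$
The matrix $B'^T$ obeys the same equation with the two solutions exchanged. Finally, for $i\ne j$,
$$\begin{aligned}\dot O_{ij}={}&(-LO-OL+wLC'+wCL-\theta DO-\theta'OD)_{ij}\\&+1_{i\sim j}\big[w(C_{ii}-C_{ij})+w(C'_{jj}-C'_{ij})+(\theta+\theta')O_{ij}\big].\end{aligned}\tag{7}$$
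In (7), the term $\sigma_i+\sigma_j$ from the drift has cancelled against the products of the jumps on the arcs $(i,j)$ and $(j,i)$.

Let $-\mathfrak a$ collect the terms containing no gain, and let $\mathfrak b$ collect the rest, with $\sigma$ given by (3). Each term of $\mathfrak a$ pairs differences of adjacent entries. For (7) this uses the zero diagonal of the test matrix, and for (5) it uses $(\operatorname{dg}F)^*L\operatorname{dg}F\le2\mathcal D(F)$. The upper bound on $\mathfrak a$ follows from Cauchy–Schwarz.

The gain-free part of the sum in (6), tested against $\phi$, is at most $w\mathcal D_2(C)^{1/2}\mathcal D_1(\phi)^{1/2}$ in modulus. Put $u^2=\mathcal D(X)$, $v^2=\mathcal D(B)+\mathcal D(B')$ and $o^2=\mathcal D(O)$. Substituting $C=B-X$ and $C'=B'-X$ gives
$$\operatorname{Re}\mathfrak a(U,U)\ge wu^2+\eta_0\big(\tfrac w2v^2-Kuv\big)+\eta_0^2\big(o^2-K(u+v)o\big).$$
This is positive definite for small $\eta_0$.

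The terms of $\mathfrak b$ not containing $\sigma$ have one of two forms. They are either $\langle DF,\phi\rangle$ or $\langle FD,\phi\rangle$, or sums over arcs $(j,i)$ of products of entries indexed within $\{i,j\}$. Each is at most $K\vartheta N(U)N(V)$. The remaining terms are multiples of $\sum d_i\sigma_i\bar\phi_{ii}$. By (3), this sum is at most $N(C+O)N_\circ(\phi)$ in modulus. ∎

**Lemma 2.** If $\vartheta dT\le\kappa$, then for $t>0$, with $K=K(w,\kappa)$,
$$\|U(tT)\|\le Ke^{Kt}\|U(0)\|,\qquad \|U(tT)\|_+\le Kt^{-1/2}e^{Kt}\|U(0)\|.$$

*Proof.* We have $T|\mathfrak b(U,V)|\le K\|U\|\|V\|_+$. Hence, for large $K_1$, the form $T(\mathfrak a-\mathfrak b)+K_1(\cdot,\cdot)$ is bounded and coercive with respect to $\|\cdot\|_+$ on the space of moment tuples. Its operator $\mathsf G$ is sectorial, with half-angle bounded away from $\pi/2$. So, in the norm of $(\cdot,\cdot)$, we have $\|e^{-t\mathsf G}\|\le1$ and $\|\mathsf Ge^{-t\mathsf G}\|\le K/t$ [11, Chapter IX, §1]. Coercivity gives $\|V\|_+^2\le K\|\mathsf GV\|\|V\|$, and both bounds follow. ∎

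### C. Proof of Theorem 1

Take $z'=z$. Write $U=\xi U_0+\tilde U$, where $U_0=(\mathbf{11}^T,0,0,0)$ and $(\tilde U,U_0)=0$.

The columns of $B$ and the rows of $B'$ sum to zero, and each row of $O$ contains a zero. Also the spectral gap of $L$ is at least $1/T$. Thus (1) gives $\|\tilde U\|_+^2\le KT\mathcal D(U)$, and so
$$N(\tilde U)^2+N_\circ(\tilde U)^2\le KdT\mathcal D(U).$$

For $U_0$ we have $C=C'=-\mathbf{11}^T$ and $\sigma=n\mathbf 1$. If $\theta\le1-w$, then (5) gives
$$\mathfrak b(U_0,U_0)\le-2\theta nm+\frac{\theta^2nm}{1-w}\le-\theta nm.$$
Moreover $N(U_0)^2+N_\circ(U_0)^2=3nm$. Lemma 1 and Young's inequality now yield
$$\operatorname{Re}(\dot U,U)\le-(c-K\theta dT)\mathcal D(U)-\tfrac12\theta nm|\xi|^2.$$
We have $(U,U)\le K(n^2|\xi|^2+T\mathcal D(U))$ and $m/n\le d$. So, when $\theta dT$ is small enough, the right side is at most $-c\theta(m/n)(U,U)$.

Let $\mathcal A$ be the generator of the second moments. Its eigenvalues thus have real part at most $-c\theta m/n$. The discrete recursion is $I+\mathcal A/m$. It preserves the positive semidefinite cone, so its spectral radius is one of its eigenvalues. That radius is therefore at most $1-c\theta/n$. ∎

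## IV. Divergence on Two-Cluster Graphs

### A. Divergence Result

**Theorem 2.** There are $d_0$ and $K_w$, depending only on $w$, such that the following holds whenever $n>d\ge d_0$. There exist a connected undirected graph with $n$ nodes and degree at most $d$, and a set of gains $\epsilon\in(0,K_w/(dn^2))$ of positive measure, such that for each of these gains and Lebesgue-almost every initial state,
$$\limsup_{k\to\infty}\frac1k\log\|z(k)\|>0\qquad\text{with probability one.}$$

We may enlarge $d_0$ so that these gains are below one. The expectation then converges, by Proposition 1, while almost every sample path is unbounded. Together, the two theorems solve the problem of Section II.

**Corollary 1.** For $n>d\ge d_0$,
$$\frac{c_w}{dn^2}\le\epsilon_{\rm ms}(n,d)\le\epsilon_{\rm as}(n,d)\le\frac{K_w}{dn^2}.$$

The proof of Theorem 2 has three parts. We reduce the network to a two-cluster model, reduce that model to a scalar product, and then show that the positive exponent of the scalar product survives both reductions.

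### B. Network Description

The dense cluster $\mathcal V_1$ is a ring of $n_1$ nodes, each joined to its $\Delta$ nearest nodes, where $\Delta<n_1$ is even. The sparse cluster $\mathcal V_2$ is a balanced binary tree on $n_2$ nodes. A path with $\ell$ edges and interior $\mathcal P$ joins a node $p\in\mathcal V_1$ to the root $q$ of the tree. The maximum degree is $\Delta+1$, and we take this as $d$ in applying Section III.

Let $r$ be the larger of the two cluster diameters. Call a sequence of these graphs *$\rho$-admissible* if
$$n_2/n_1\to\rho\ge1,\qquad \Delta\to\infty,\qquad \ell/n_1\to0,\qquad r/\ell\to0.$$
Along such a sequence $R/\ell\to1$. We measure Poisson time in units of $n_1\ell$, which is comparable to $T$, and set
$$\theta=\frac{\alpha}{\Delta n_1\ell},\qquad\alpha\in\mathbb C.$$
Lemma 2 then applies uniformly for bounded $\alpha$. In the next subsection, constants may depend on $\rho$, the scaled gains, and the time horizon.

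Let $h_1=h$ equal $1$ on $\mathcal V_1$, equal $0$ on $\mathcal V_2$, and be linear along the path. Put $h_2=\mathbf 1-h$, and note that $Lh=(e_p-e_q)/\ell$. Define
$$\Pi z=(\hat x_1,\hat x_2,\hat s_1,\hat s_2),\qquad \hat x_\nu=h_\nu^Tx,\quad \hat s_\nu=h_\nu^Ts.$$
Let $\iota$ spread $\hat x_\nu$ and $\hat s_\nu$ uniformly over $\mathcal V_\nu$, so that $\Pi\iota=I$.

The *two-cluster model* acts on the vectors of $\mathbb C^4$ with zero sum. Between jumps it follows
$$\dot{\hat x}_1=-w(\hat x_1-\hat x_2/\rho)+\alpha\hat s_1,\qquad \dot{\hat x}_2=w(\hat x_1-\hat x_2/\rho),\qquad \dot{\hat s}_\nu=-\dot{\hat x}_\nu.\tag{8}$$
At rate $1$, all of $\hat s_1$ is moved to cluster 2. At rate $1/\rho$, all of $\hat s_2$ is moved to cluster 1.

Let $\Phi_t$ and $\hat\Phi_t$ be the random transition matrices of the network and the model. Define
$$\lambda_n(\alpha)=\lim_{t\to\infty}t^{-1}E\log\|\Phi_t\|,$$
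and define $\hat\lambda_\rho(\alpha)$ in the same way from $\hat\Phi_t$. These are also almost sure limits [12]. Along $t=2^j$ they are decreasing limits of subharmonic functions of $\alpha$, so they are subharmonic or identically $-\infty$.

By Lemma 2, the $\lambda_n$ are locally uniformly bounded above. At zero gain, the solution with $x=-\mathbf 1/n$ and a single unit of surplus has constant norm. Hence
$$\lambda_n(0)\ge0.\tag{9}$$

### C. Reduction to the Two-Cluster Model

**Lemma 3.** Along a $\rho$-admissible sequence, fix scaled gains $\alpha,\alpha'$ and suppose that $n\|U(0)\|=O(1)$. Let $G(t)=E[\Pi z(t)(\Pi z'(t))^T]$. Let $\hat G(t)$ be the corresponding cross moment of the model, with $\hat G(0)=G(0)$. Then for each fixed $t>0$,
$$G(t)-\hat G(t)\to0,\qquad n\|U(t)\|\le K\|G(t)\|+o(1).$$

*Proof.* Put $H=n\|U(t)\|_+$. By Lemma 2, $n\|U(t)\|=O(1)$ and $H=O(t^{-1/2})$. So a rate of size $o(H)$ contributes $o(1)$ after integration. Let $F$ be any of $X,C,C',O$. We use three estimates.

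(a) Take $O(\ell)$ entries of $F$, at most two per row or at most two per column. By (4), their moduli sum to $O(\sqrt{\ell/n}\,H/n)=o(H/n)$. Also, (3) and (4) give $|\sigma_i|=O(H/n)$. Hence $X,C,C',\Sigma$ have operator norm $O(H/n)$.

(b) If $\|f\|=O(\sqrt n)$ and $v=Ff$ or $v=F^Tf$, then $v^*Lv\le Kn\mathcal D(F)$. Thus $v$ oscillates on each cluster by $O(\sqrt{r/R}\,H/n)=o(H/n)$. The same holds for $\sigma$ by (3), and hence for $\Sigma h_\nu$ and $\Sigma^Th_\nu$.

(c) On each block $\mathcal V_\mu\times\mathcal V_\nu$, the matrix $F$ is within $(nr\mathcal D(F))^{1/2}=o(H/n)$ of a constant in Frobenius norm. For $O$ on the two diagonal blocks, the constant can be taken as zero. By (4), the rows and columns indexed by $\mathcal P$ have total norm $o(H/n)$.

These estimates give $n\|U\|\le K\|G\|+o(H)$, which is the second assertion. They also give
$$E[\hat s_1\hat s_1']=n_1\sigma_p+o(H),\qquad E[\hat s_2\hat s_2']=n_2\sigma_q+o(H).\tag{10}$$
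We now compare $\dot G$ with the moment equation of the model, in the coordinates $\hat x_1$, $\hat x_2$ and $\hat y_1=h^Ty$.

*Drifts.* The three drifts are
$$-wn_1(x_p-x_q)+\frac\alpha\Delta h_1^TDs,\qquad wn_1(x_p-x_q)+\frac\alpha\Delta h_2^TDs,\qquad -n_1(s_p-s_q).$$
Multiply by a coordinate of $\Pi z'$ and take expectations. By (a) and (b), with error $o(H)$ we may replace $n_1x_p,\ n_1x_q,\ n_1s_p,\ n_1s_q$ by $\hat x_1,\ \hat x_2/\rho,\ \hat s_1,\ \hat s_2/\rho$. Both $Dh_1/\Delta-h_1$ and $Dh_2/\Delta$ have norm $o(\sqrt n)$. So the two gain terms may be replaced by $\alpha\hat s_1$ and $0$. The results are the drifts of the model.

*Products of two state jumps.* Use (5) with $\phi=h_\mu h_\nu^T$, and put $f=\operatorname{dg}\phi$. The left side is the derivative of $E[\hat x_\mu\hat x_\nu']$ plus a multiple of $f^T\operatorname{dg}X$, and $f^T\operatorname{dg}X=O(n^{-1/2})$.

Besides the drifts, the right side has two contributions. The first is a multiple of $n_1\ell f^TL\operatorname{dg}X$. It is $o(H)$ by (a), because $f$ varies only along the path, in steps $O(1/\ell)$. The second consists of the gain terms on the diagonal. Since $n_1\ell\vartheta=O(1/d)$, it is $O(\sqrt n\|U\|+\vartheta H)=o(H)$.

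*Products of a state jump and a jump of $\hat y_1$.* These have rate at most
$$n_1\sum\big|w(C_{jj}-C_{ji})+\theta'O_{ji}\big|,$$
summed over the $2\ell$ arcs of the path. This is $o(H)$ by (a). The transposed terms are the same.

*Products of two jumps of $\hat y_1$.* These have rate
$$\Upsilon=\frac{n_1}\ell\Big(\sigma_p+\sigma_q+2\sum_{j\in\mathcal P}\sigma_j\Big).$$
Let $\Gamma_{ij}=\min(h(i),h(j))-h(i)h(j)$, which is supported on $\mathcal P\times\mathcal P$. For $j\in\mathcal P$,
$$\ell L\Gamma e_j=e_j-h(j)e_p-(1-h(j))e_q.$$
On each path arc, $(e_i-e_j)^T\Gamma(e_i-e_j)=1/\ell-1/\ell^2$. Using (a), we obtain
$$\frac d{dt}E[y^T\Gamma y']=-2n_1\sum_{j\in\mathcal P}\sigma_j+(\ell-1)\Upsilon+o(H)=n_1(\sigma_p+\sigma_q)-\Upsilon+o(H).$$
But $|E[y^T\Gamma y']|\le K(\ell+\sqrt{\ell n})\|U\|=o(1)$. By (10), after integration $\Upsilon$ may therefore be replaced by $E[\hat s_1\hat s_1']+E[\hat s_2\hat s_2']/\rho$. This is the corresponding rate in the model.

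Thus $G$ satisfies the integral equation of $\hat G$ up to $o(1)$, uniformly on bounded intervals. Gronwall's inequality completes the proof. ∎

**Lemma 4.** Along a $\rho$-admissible sequence, $\limsup\lambda_n(\alpha)\le\hat\lambda_\rho(\alpha)$ for every $\alpha\in\mathbb C$.

*Proof. Step 1: only $\Pi z$ matters.* For a random vector $z$, define the norm
$$[z]=\big(n\|E[xx^*]\|\big)^{1/2}+\big(n\|E[ss^*]\|_{\rm op}\big)^{1/2}.$$
It is monotone in $E[zz^*]$, and $\|\Pi z\|_{L^2}\le K[z]$. By (3) and (4), $[z]^2\le Kn\|U\|_+$, where $U$ is the tuple of the pair $(z,\bar z)$.

Put $P=I-\iota\Pi$. We claim that, for fixed $t>0$ and uniformly in $z$ independent of $\Phi_t$,
$$[\Phi_t\iota\Pi z]\le K\|\Pi z\|_{L^2},\qquad [\Phi_tPz]\le o(1)[z].\tag{11}$$
The first bound is Lemma 2. For the second, suppose $[z]\le1$. Then $E[zz^*]\preceq2Z_0$, where $Z_0=\operatorname{diag}(E[xx^*],I/n)$. By monotonicity, it suffices to treat the initial second moment $PZ_0P^*$.

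This matrix differs from $Z_0$ by a matrix of rank at most eight and operator norm $O(1/n)$. So its tuple satisfies $n\|U(0)\|=O(1)$, and it has $G(0)=0$. Lemma 3 gives $n\|U(t/2)\|=o(1)$. Lemma 2 then gives $n\|U(t)\|_+=o(1)$, proving (11).

*Step 2: a finite-time bound.* Put $\Psi_t=\Pi\Phi_t\iota$, restricted to zero-sum vectors. Fix $\omega>0$. Divide time into blocks of length $t$. In each block, divide the solution by that block's copy of $W=\max(\|\Psi_t\|,\omega)$.

For the normalized solution $z_j$, let $u_j=\|\Pi z_j\|_{L^2}$ and $v_j=[z_j]$. By (11),
$$u_{j+1}\le u_j+o(1)v_j,\qquad v_{j+1}\le Ku_j+o(1)v_j.$$
This recursion has spectral radius $1+o(1)$. Borel–Cantelli and the law of large numbers for $\log W$ give
$$t\lambda_n(\alpha)\le E\log\max(\|\Psi_t\|,\omega)+o(1).\tag{12}$$

*Step 3: convergence of $\Psi_t$ in law.* Let $\delta=t/M$, with $M$ a fixed integer. By (11), $\Psi_t$ differs by $o(1)$ in $L^2$ from the product of the $M$ independent copies of $\Psi_\delta$ belonging to its subintervals.

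Start a zero-gain solution with $x=-\mathbf 1/n$ and one unit of surplus spread uniformly over $\mathcal V_\nu$. Its surplus is transported passively, so at time $\delta$ it has $(\hat s_1,\hat s_2)=(b_\nu,1-b_\nu)$ with $b_\nu\in[0,1]$. Let $J_\delta$ be the matrix that fixes $\hat x$ and acts on $\hat s$ with these two columns. Its counterpart $\hat J_\delta$ in the model is the product of the jump matrices on $[0,\delta]$.

Apply Lemma 3 with gains chosen from $\{\alpha,\bar\alpha,0\}$. All second moments of the entries of $(\Psi_\delta,J_\delta)$ converge to those of $(\hat\Phi_\delta,\hat J_\delta)$. So do first moments, since $b_\nu+(1-b_\nu)=1$. This has two consequences.

- We have $E[b_\nu(1-b_\nu)]\to0$, and $Eb_1$, $Eb_2$, $E[b_1b_2]$ converge. Hence $J_\delta\to\hat J_\delta$ in law.
- If $\mathsf A$ is the matrix of (8), then
$$\|\Psi_\delta-J_\delta-\delta\mathsf A\|_{L^2}\to\|\hat\Phi_\delta-\hat J_\delta-\delta\mathsf A\|_{L^2}=O(\delta^{3/2}).$$
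Indeed, the last difference is $O(\delta^2)$ without a jump, and $O(\delta)$ on the event of a jump, which has probability $O(\delta)$.

For large $n$, each of $\Psi_\delta$ and $J_\delta+\delta\mathsf A$ increases the $L^2$ norm of an independent vector by a factor at most $1+K\delta$. By telescoping, $\Psi_t$ is within $K\delta^{1/2}+o(1)$ in $L^2$ of a product of $M$ independent copies of $J_\delta+\delta\mathsf A$. The same holds in the model. Letting $n\to\infty$ and then $M\to\infty$ proves that $\Psi_t\to\hat\Phi_t$ in law.

Since $\Psi_t$ is bounded in $L^2$, we may pass to the limit in (12). Finally let $\omega\downarrow0$ and $t\to\infty$. ∎

### D. Reduction to a Scalar Product

In the model, use the coordinates $\varsigma=\hat s_1+\hat s_2$, $u=\hat x_1-\hat x_2/\rho$ and $v=\hat s_1$. Then
$$\dot u=-w(1+1/\rho)u+\alpha v,\qquad \dot v=wu-\alpha v,\qquad \dot\varsigma=-\alpha v.\tag{13}$$
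At rate $1$ a *reset* sets $v=0$. At rate $1/\rho$ a *visit* sets $v=\varsigma$.

Set $\rho=\infty$ and start from $(u,v)=(0,1)$. Define
$$Q(\alpha)=\alpha\int_0^\infty v\,dt,\qquad \Lambda(\alpha)=E\log|1-Q(\alpha)|.$$
An isolated visit multiplies the total surplus by $1-Q(\alpha)$.

**Lemma 5.** On $\mathcal O=\{\alpha:|\alpha|<1+\operatorname{Re}\alpha\}$, the functions $\rho\hat\lambda_\rho$ are locally uniformly bounded above, and $\limsup_{\rho\to\infty}\rho\hat\lambda_\rho\le\Lambda$.

*Proof.* Between visits, the transition matrix of $(u,v)$ is dominated entrywise by that of a positive system with the same resets. To obtain it, drop $1/\rho$ and replace $\alpha$ by $|\alpha|$ off the diagonal and by $\operatorname{Re}\alpha$ on it. The mean of this system has generator
$$\begin{bmatrix}-w&|\alpha|\\ w&-1-\operatorname{Re}\alpha\end{bmatrix},$$
which is Hurwitz on $\mathcal O$.

Let $\mathsf N_\rho$ be the transition matrix from just before one visit to just before the next. These cycles are independent and have mean length $\rho$. So $\rho\hat\lambda_\rho\le E\log\|\mathsf N_\rho\|$ in every operator norm.

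The domination bounds $E\|\mathsf N_\rho\|$ locally uniformly. Writing the cycle length as $\rho$ times a fixed exponential variable, it also shows that $\mathsf N_\rho$ converges in $L^1$ to
$$(\varsigma,u,v)\mapsto\big((1-Q)\varsigma-\tilde Qu,\ 0,\ 0\big),$$
for an integrable random variable $\tilde Q$. In the norm $|\varsigma|+M(|u|+|v|)$, this limit has operator norm $\max(|1-Q|,|\tilde Q|/M)$. Let $\rho\to\infty$ and then $M\to\infty$. ∎

**Lemma 6.** There is $A\ge1$ with $\Lambda(A)\ge3$, and $\Lambda$ is subharmonic near $[0,A]$. For small $\eta>0$, put
$$\Omega_\eta=\{|\alpha|<\eta^2\}\cup\{0<\operatorname{Re}\alpha<A+\eta,\ 0<\operatorname{Im}\alpha<\eta\}.$$
There is a harmonic function $\Xi\ge\Lambda$ on $\Omega_\eta$ with $\Xi(0)\le Ke^{-c/\eta^2}$, where $c,K$ do not depend on $\eta$.

*Proof.* Let $t_0,t_1,\dots$ be the independent exponential times between resets, and put $\chi(t)=\int_0^te^{-(\alpha+w)\tau}d\tau$. Between resets, $Y=u+v$ is constant and $\dot u=-(\alpha+w)u+\alpha Y$. The successive values of $Y$ are
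$$Y_0=1,\qquad Y_1=\alpha\chi(t_0),\qquad Y_{j+1}=(1-w\chi(t_j))Y_j\quad(j\ge1).$$
Integrating the equation for $u$ gives
$$Q(\alpha)=\frac{w\alpha}{\alpha+w}\sum_{j\ge0}Y_jt_j.\tag{14}$$

For real $\alpha>0$, every $Y_j$ is nonnegative and nondecreasing in $\alpha$, and tends to $1$ as $\alpha\to\infty$. Hence $Q(\alpha)\to\infty$ almost surely, and
$$Q'(\alpha)\ge\frac{w}{\alpha(\alpha+w)}Q(\alpha).\tag{15}$$
For $\alpha\ge w$ we have $\partial Q/\partial t_0\ge w/2$, so $Q$ has density at most $2/w$. The negative part of $\log|1-Q|$ therefore has bounded expectation. It follows that $\Lambda(\alpha)\to\infty$, which provides $A$.

Write $\bar t=\min(t,1)$. On $[0,A]$ we have $0\le1-w\chi(t)\le1-2c\bar t$, and nearby $|\partial_\alpha\chi(t)|\le K\bar t$. So $|1-w\chi(t)|\le1-c\bar t$ on a fixed compact neighborhood $\mathcal O'\subset\mathcal O$ of $[0,A]$. Consequently
$$\mathsf M:=\sup_{\mathcal O'}|Q|\le K\Big(t_0+\sum_{j\ge1}t_jP_j\Big),\qquad P_j=\prod_{1\le i<j}(1-c\bar t_i).$$
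Choose $\kappa$ so that $E\exp(t_1/2-\kappa c\bar t_1)\le1$. By Jensen's inequality,
$$\exp\Big(\tfrac12\sum_{1\le i<j}t_iP_i+\kappa P_j\Big)$$
is a supermartingale. Thus $\mathsf M$ has an exponential tail. In particular, $Q$ is analytic and $\Lambda$ is subharmonic in the interior of $\mathcal O'$.

Let $\mathcal B=\{\mathsf M>c_0\eta^{-2}\}$, with $c_0$ a small constant. We claim that outside $\mathcal B$, the function $1-Q$ has no zero in $\Omega_\eta$. By Cauchy's estimates, the first three derivatives of $Q$ are at most $Kc_0\eta^{-2}$ near $[0,A]$. Since $Q(0)=0$, there is no zero in the disc $|\alpha|<\eta^2$.

Suppose that $Q(a+ib)=1$ with $0<a<A+\eta$ and $0<b<\eta$. Expand about $a$, using that $Q$ is real on the real axis. The real part gives $Q(a)\ge1-Kc_0$, and the imaginary part gives $Q'(a)\le Kc_0$. For small $c_0$ this contradicts (15), and the claim follows.

Now define
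$$\Xi(\alpha)=E\big[\log|1-Q(\alpha)|;\mathcal B^c\big]+E\big[\log(1+\mathsf M);\mathcal B\big].$$
The functions in the first expectation are harmonic on $\Omega_\eta$, are uniformly bounded above, and vanish at $0$. By Harnack's inequality they are locally uniformly bounded, so $\Xi$ is harmonic. Clearly $\Xi\ge\Lambda$, and the exponential tail of $\mathsf M$ gives the bound on $\Xi(0)$. ∎

### E. Positivity of the Lyapunov Exponent

Lemmas 4 and 5 bound $\rho\lambda_n$ from above. By (9), this bound is nearly attained at $\alpha=0$. Subharmonicity will force it to be nearly attained close to $A$ as well.

We use Hartogs' lemma [13, Theorem 1.6.13]: if subharmonic functions $f_j$ are locally uniformly bounded above and $\limsup f_j\le0$ pointwise, then for every compact set and every $\zeta>0$, eventually $f_j\le\zeta$ on that set.

**Proposition 2.** There is $\rho=\rho(w)$ such that, along every $\rho$-admissible sequence, eventually $\lambda_n>0$ on a subset of $(0,A+1)$ of positive measure.

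*Proof.* Write $\mathbb D(a,b)$ for the disc with center $a$ and radius $b$. Fix $r_*<1/2$ with $\mathbb D(A,3r_*)\subset\mathcal O'$. Take $\eta$ small, and let $\zeta=e^{-c/\eta^2}$ as in Lemma 6.

Choose discs $\mathbb D_j=\mathbb D(a_j,r_j)$, $0\le j\le M$, with
$$a_0=0,\qquad \mathbb D_M=\mathbb D(A+i\eta/2,\ \eta/40),$$
$$|a_{j+1}-a_j|\le r_j,\qquad r_j\le r_{j+1}\le2r_j,\qquad \overline{\mathbb D(a_j,6r_j)}\subset\Omega_\eta.$$
This can be done with $M=O(1/\eta)$. Start with radius $\eta^2/100$ and follow the ray of angle $\pi/4$, enlarging the radii geometrically. Then follow the line $\operatorname{Im}\alpha=\eta/2$.

Apply Hartogs' lemma first to $\rho\hat\lambda_\rho-\Xi$, using Lemma 5, and fix a large integer $\rho$. Then apply it along the admissible sequence, using Lemma 4. For all sufficiently late graphs, $f=\rho\lambda_n$ satisfies
$$f\le\Xi+\zeta\ \text{ on each }\mathbb D(a_j,6r_j),\qquad f\le K_0\ \text{ on }\overline{\mathbb D(A,r_*)},$$
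where $K_0>0$ does not depend on $\eta$.

On the enlarged discs, $\psi=\Xi+\zeta-f$ is nonnegative and superharmonic. By (9), $\psi(0)\le K\zeta$. If $a\in\mathbb D_j$, then
$$\mathbb D_{j+1}\subset\mathbb D(a,5r_j)\subset\mathbb D(a_j,6r_j).$$
So the mean of $\psi$ over $\mathbb D_{j+1}$ is at most $25\psi(a)$. Iterating, the mean of $\psi$ over $\mathbb D_M$ is at most
$$K\,25^M\zeta=Ke^{O(1/\eta)-c/\eta^2},$$
which tends to zero with $\eta$.

As $\eta\to0$, upper semicontinuity gives $\Lambda\le\Lambda(A)+o(1)$ on $\mathbb D(A,\eta)$. The mean of $\Lambda$ over that disc is at least $\Lambda(A)$, and $\mathbb D_M$ occupies a fixed fraction of it. Hence the mean of $\Lambda$ over $\mathbb D_M$ is $\Lambda(A)-o(1)$. Since $\Xi\ge\Lambda$, the mean of $f$ over $\mathbb D_M$ is at least $2$ for small $\eta$.

Suppose that $f\le0$ almost everywhere on $[A-r_*,A+r_*]$. In the upper half of $\mathbb D(A,r_*)$, the semicircle has harmonic measure $O(\eta/r_*)$ from every point of $\mathbb D_M$. So $f\le KK_0\eta/r_*$ on $\mathbb D_M$. For small $\eta$, this is a contradiction. ∎

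### F. Proof of Theorem 2

It remains to pass from the exponent to trajectories with zero initial surplus.

**Lemma 7.** Fix a connected undirected graph. For all but countably many $\theta>0$, the following holds. If the top Lyapunov exponent $\lambda$ of (2) on $\mathcal Z$ is positive, then for almost every initial state with $s(0)=0$, we have $\limsup k^{-1}\log\|z(k)\|=\lambda$ with probability one.

*Proof.* We first show that, for $\theta\ne2-w$, the updates have no common invariant subspace other than $0$ and $\mathcal Z$. Put $u_i=(e_i,-e_i)$ and $v_{ji}=(0,e_i-e_j)$. These vectors span $\mathcal Z$. The increment in (2) is $N_{ji}z=g_{ji}u_i+s_jv_{ji}$, and
$$(N_{ji}+(w+\theta)I)N_{ji}z=s_jz_{ji},\qquad z_{ji}:=\theta u_i+(w+\theta-1)v_{ji}.$$
The vector $z_{ji}$ has surplus $w-1\ne0$ at node $i$.

A nonzero invariant subspace contains a vector with $s\ne0$, since otherwise all $g_{ji}$ vanish on it and $x$ is constant. By connectivity, it then contains every $z_{ji}$. It therefore contains $z_{ji}+z_{ij}=\theta(u_i+u_j)$, and also
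$$N_{ji}(u_i+u_j)=-\theta u_i-v_{ji}.$$
Together with $z_{ji}$, this gives $u_i$ and $v_{ji}$. So the subspace is $\mathcal Z$.

Let $\mathcal S$ be the random subspace of initial vectors whose upper growth rate is less than $\lambda$. It is almost surely proper. The function $\pi(z)=\Pr(z\in\mathcal S)$ is upper semicontinuous and invariant under nonzero scaling. The set $\{\pi=1\}$ is a proper invariant subspace, so it is zero. By compactness, $\sup_{z\ne0}\pi(z)<1$. Lévy's zero–one law gives $\pi(z(k))\to1$ on the event $\{z(0)\in\mathcal S\}$. On this event, therefore, $z(k)=0$ eventually, almost surely.

For each finite sequence of arcs, the linear map from the initial state to $z(k)$ is polynomial in $\theta$. It is nonzero at $\theta=0$, where the state updates are invertible. Outside a countable set of $\theta$, all these maps are nonzero, and the union of their kernels is a null set. Every other initial state lies outside $\mathcal S$ almost surely. ∎

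*Proof of Theorem 2.* Fix $\rho$ from Proposition 2. There is $\delta\in(0,1/2)$ such that its conclusion holds for every two-cluster graph satisfying
$$|n_2/n_1-\rho|\le\delta,\qquad 1/\Delta\le\delta,\qquad \ell/n_1\le\delta,\qquad r/\ell\le\delta.$$
Otherwise the exceptions would form a $\rho$-admissible sequence.

Given $n>d\ge d_0$, choose
$$n_1=\Big\lfloor\frac n{1+\rho}\Big\rfloor,\qquad \ell=\Big\lfloor\frac{\delta n_1}2\Big\rfloor,\qquad n_2=n-n_1-\ell+1,$$
and let $\Delta$ be the largest even integer below $\min(d,n_1)$. The graph has $n$ nodes and degree at most $d$. Since $r=O(n_1/\Delta+\log n)$, all four conditions hold when $d_0$ is large.

Also $\Delta n_1\ell\ge c\,dn^2$. So the values $\alpha\in(0,A+1)$ from Proposition 2 correspond to gains
$$\epsilon=\frac{\alpha}{w\Delta n_1\ell}<\frac{K_w}{dn^2}.$$
The discrete-time exponent is a positive multiple of $\lambda_n(\alpha)$. Lemma 7 completes the proof. ∎

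## V. Conclusions

With uniform activation and a fixed updating weight, the worst-case admissible gain of surplus gossip on undirected graphs has order $1/(dn^2)$ for large $d<n$. Thus the graph-independent range available to the synchronous algorithm has no gossip counterpart, even at bounded degree. Weakening mean-square convergence to almost sure convergence does not change the order.

Undirected graphs are balanced digraphs, so Theorem 2 also limits any guarantee stated for balanced or general strongly connected digraphs. Theorem 1 is proved only in the undirected case, and we leave its extension to balanced digraphs open. The constants $d_0$ and $K_w$ come from a compactness argument and are not explicit. We also have not shown that divergence persists at every larger gain.
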